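# OPTIMAL STORAGE OF MULTIPOINT ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The question is how many real numbers an iteration for a simple zero of $f$ must hold while $f$ is being evaluated. We consider iterations with semialgebraic rules which evaluate a derivative only directly after $f$ and the lower derivatives at the same point. For $n\ge3$ we give an iteration of the optimal order $2^{n-1}$ which uses $n$ evaluations of $f$ and holds $\lfloor 2n/3\rfloor+1$ numbers. We prove that no $n$-evaluation iteration of this order in the class holds fewer.

For $m\ge2$, a second family holds $2m-1$ numbers and multiplies the order by $2^m-1$ with every $m$ further evaluations. In particular, the storage of the secant iteration suffices for order $\sqrt3$ per evaluation. We prove that with $2m$ numbers the order per evaluation in the class is at most $(2^m-1/50)^{1/m}$.

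## TABLE OF CONTENTS

1. Introduction
2. Definitions
3. Summaries of Interpolation Data
4. A Family of Iterations of Optimal Order
5. A Family of Iterations with Fixed Storage
6. Variations Which Leave the Registers Unchanged
7. Two Optimal Storage Theorems
8. A Conjecture
9. Numerical Example

Appendix; Bibliography

## 1. INTRODUCTION

An iteration for a zero of a scalar function $f$ has to carry some numbers from one evaluation to the next. We say that each of them occupies a register. Repeated Newton-Raphson iteration needs two registers, for $x$ and $f(x)$, and has order $\sqrt2$ per evaluation. The secant iteration needs three and has order $1.618\ldots$. The iteration $\psi_n$ of Kung and Traub [74] reaches order $2^{n-1}$ with $n$ evaluations. Although it is called an iteration without memory, each of its points depends on $x$ and on all the earlier values of $f$. Keeping these takes $n$ registers.

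We ask how much of this storage is necessary. We allow semialgebraic rules and Hermite information, as defined in Section 2. For $n\ge3$, the least number of registers compatible with order $2^{n-1}$ is then exactly
$$\lfloor 2n/3\rfloor+1 .$$

We also fix the number $r$ of registers and ask for the best order per evaluation, $\rho(r)$. In the same class, for $m\ge 2$ and $r=2m-1$ or $2m$,
$$2^m-1\ \le\ \rho(r)^m\ \le\ 2^m-\tfrac1{50}.$$
The classical use of $2m-1$ registers is interpolation at the $m$ latest points (Traub [64]). Its order falls short of 2 by about $2^{-m}$. The new iterations are faster for every $m\ge2$ and fall short by about $2^{1-m}/m$. This shortfall is the least possible up to an absolute constant factor.

Earlier optimality theorems restrict the evaluations. Woźniakowski [76] proved the bound $2^{n-1}$ for Hermite information. Colbrook [26] proved it for arbitrary derivative evaluations, which settled the conjecture of Kung and Traub. Brent, Winograd and Wolfe [73] showed that values of $f$ give order at most 2 per evaluation even with unlimited memory. None of these results counts storage. Rissanen [71] proved, under a smoothness condition, that the secant iteration is optimal among iterations based on the two latest points. Our registers may hold other things than points and values, and this is the source of the improvement.

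The bounds of Section 7 start from the idea, used by Brent, Winograd and Wolfe and by Woźniakowski, of perturbing $f$ without changing the data. Abelson [80] counted real messages by the rank of a differential, and we count registers in the same way. The new step is a commutator argument. It shows that a fast iteration must remember the positions of its recent points as well as the Taylor coefficients of $f$.

Section 2 defines the class of iterations. Section 3 gives a way of compressing interpolation data, from which the two families are built in Sections 4 and 5. Section 6 prepares the optimality theorems, which are proved in Section 7. Section 8 states what remains open, and Section 9 gives an example. The Appendix contains a program for the basic step.

## 2. DEFINITIONS

Let $D$ be the set of real analytic functions $f$, each defined on an open interval $I_f$ on which $f$ has a zero $\alpha$ and $f'$ has none.

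An *iteration $\phi$ with $n$ evaluations and $r$ registers* consists of semialgebraic maps $\zeta_j:\mathbb R^r\to\mathbb R$ and $U_j:\mathbb R^{r+1}\to\mathbb R^r$, and integers $d_j\ge0$. It computes
$$\sigma_0=(x,0,\dots,0),\qquad z_j=\zeta_j(\sigma_j),\qquad \sigma_{j+1}=U_j\big(\sigma_j,f^{(d_j)}(z_j)\big),\tag{2.1}$$
and returns $\phi(f)(x)=z_n$. We require, for each $f\in D$ and all $x$ near enough to $\alpha$, that

1. $z_0=x$, $d_0=0$, and every $z_j$ lies in $I_f$;
2. if $d_j>0$, then $d_{j-1}=d_j-1$ and $z_j=z_{j-1}$.

Property 2 is what we mean by *Hermite information*. A map is semialgebraic if its graph is a finite Boolean combination of sets given by polynomial inequalities. Thus the rules may use any bounded number of arithmetic operations, comparisons and extractions of algebraic roots. Some such restriction is needed, since interleaving digits puts many real numbers in one register.

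The rules may depend on $j$, and scratch storage within a rule is free. Arithmetic is exact. A rule given by a formula is taken to be zero where the formula is undefined.

The *order* $p(\phi)$ is the supremum of the numbers $p$ such that
$$\phi(f)(x)-\alpha=O(|x-\alpha|^p)\quad\text{as } x\to\alpha,\quad\text{for every } f\in D.$$
Let $r^*(n)$ be the least number of registers of an iteration with $n$ evaluations and order $2^{n-1}$. Let $\rho(r)$ be the supremum of $p(\phi)^{1/n}$ over all $n$ and all iterations with $n$ evaluations and $r$ registers.

**Example 2.1.** In $\psi_n$ we have $z_1=x+\beta f(x)$ with a constant $\beta\ne0$. For $j\ge2$, $z_j$ is the value at 0 of the polynomial which interpolates the inverse of $f$ at $y_i=f(z_i)$, $i<j$. All these points can be recomputed from $x,y_0,\dots,y_{j-1}$. Hence $j+1$ registers suffice after $j$ evaluations.

**Example 2.2.** Inverse interpolation at the $m$ latest points holds the current point and $m-1$ pairs $(z_i,y_i)$, which is $2m-1$ registers. Its limiting order per evaluation is the positive root $\tau_m$ of $\tau^m=\tau^{m-1}+\dots+1$ (Traub [64]). Since $\tau_m<2$, we have $\tau_m^m<2^m-1$ for $m\ge2$.

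## 3. SUMMARIES OF INTERPOLATION DATA

Fix $f\in D$. Let $F$ be its inverse function and $B$ a small fixed closed interval about 0. In Sections 3–5 the quantities depend on $x$, and $O$ and $o$ refer to $x\to\alpha$. The norm of a polynomial is its largest absolute coefficient.

Let $P>0$ tend to zero, and let $Q,W$ be polynomials of degree at most $k$ with $W(0)=1$. We call $(Q,W)$ a *summary of depth $k$ and weight $P$* if
$$F(y)=Q(y)+W(y)g(y)+y^{k+1}R(y),\qquad y\in B,\tag{3.1}$$
for a polynomial $g$ of degree at most $k$ and a function $R$, where
$$\|Q\|=O(1),\quad \|W\|=O(1/P),\quad W'(0)=o(1/P),\quad \|g\|=O(P),\quad \sup_B|R|=O(1).\tag{3.2}$$
Only $Q$ and $W$ are stored, so a summary of depth $k$ occupies $2k+1$ registers. Setting $y=0$ gives
$$Q(0)-\alpha=O(P),\qquad f(Q(0))=O(P).\tag{3.3}$$

Suppose (3.1) and (3.2) hold with $Q$ and $W$ of some larger fixed degree. Deleting their terms of degree above $k$ then gives a summary, because $\|Q\|$ and $\|W\|\,\|g\|$ are bounded and the deleted terms can be put into $R$. We call this *truncation to degree $k$*.

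**Lemma 3.1.** *Let $y_1,\dots,y_j$, $j\ge2$, be distinct non-zero numbers tending to zero. Let $Q$ be the polynomial of degree less than $j$ interpolating $F$ at these points, and let $W=\prod(1-y/y_i)$. For any fixed $k\ge0$, truncation to degree $k$ gives a summary of depth $k$ and weight $P=|y_1\cdots y_j|$.*

**Proof.** We have $F-Q=\pm P\,W(y)\,F[y_1,\dots,y_j,y]$. By Hermite's integral formula the divided differences of $F$ are uniformly bounded on a complex neighborhood of $B$. Hence $\|Q\|=O(1)$. Take for $g$ the Taylor polynomial of degree $k$ of $\pm P\,F[y_1,\dots,y_j,y]$. The remaining conditions hold because $PW=\pm\prod(y-y_i)$ has bounded coefficients, and its linear coefficient tends to zero when $j\ge2$. QED

The next lemma shows that a summary can absorb a new evaluation at the cost of one unit of depth.

**Lemma 3.2.** *Let $(Q,W)$ be a summary of depth $k\ge1$ and weight $P$. Put $z=Q(0)$ and suppose $u=f(z)\ne0$. Let*
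$$\gamma=\frac{z-Q(u)}{W(u)},\qquad Q^+=Q+\gamma W,\qquad W^+=(1-y/u)\,W.\tag{3.4}$$
*Truncation of $(Q^+,W^+)$ to degree $k-1$ gives a summary of depth $k-1$ and weight $P|u|=O(P^2)$.*

**Proof.** By (3.3), $u=O(P)$. Then (3.2) gives $W(u)=1+o(1)$. Since $F(u)=z$, (3.1) gives
$$\gamma=g(u)+cu^{k+1},\qquad c=R(u)/W(u)=O(1).$$
Hence $\gamma=O(P)$ and $\|Q^+\|=O(1)$. Also
$$F-Q^+=W\cdot\big(g(y)-g(u)-cu^{k+1}\big)+y^{k+1}R.$$
Substitute the identities
$$g(y)-g(u)=-(1-y/u)\,u\,g[y,u],\qquad u^{k+1}=(1-y/u)\sum_{l<k}u^{k+1-l}y^l+uy^k .$$
The result is $F=Q^++W^+g^++y^kR^+$, where
$$g^+=-u\,g[y,u]-c\sum_{l<k}u^{k+1-l}y^l,\qquad R^+=yR-cuW .$$
Here $g^+$ has degree less than $k$, $\|g^+\|=O(P|u|+u^2)=O(P|u|)$, and $R^+$ is bounded. Finally, $\|W^+\|=O(1/(P|u|))$ and $(W^+)'(0)=W'(0)-1/u=o(1/(P|u|))$. QED

If a computed value $f(z)$ is zero, the iterations below stay at $z=\alpha$. This needs no extra register. A stored zero value can be recognized by a comparison, and whenever a summary is to be formed or updated we take $Q\equiv z$, $W\equiv1$. In the proofs we may therefore assume that no computed value is zero.

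## 4. A FAMILY OF ITERATIONS OF OPTIMAL ORDER

For $n\ge3$ put $J=\lfloor 2n/3\rfloor$, and define $\chi_n$ as follows.

Make the first $J+1$ evaluations as $\psi_n$ does, storing only $x$ and the values of $f$. On receiving the last of these values, replace the contents of the registers by the summary of Lemma 3.1 of depth $n-J-1$. Make each remaining evaluation at $Q(0)$, and update the summary by Lemma 3.2. Return $Q(0)$.

**Theorem 4.1.** *For $n\ge3$,*

1. *$\chi_n$ uses $n$ evaluations of $f$ and no derivatives,*
2. *$\chi_n$ uses $\lfloor 2n/3\rfloor+1$ registers,*
3. *$p(\chi_n)=2^{n-1}$.*

**Proof.** The first stage needs $J+1$ registers, by Example 2.1. The second needs $2(n-J-1)+1$. This is at most $J+1$ because $3J\ge2n-2$.

Put $y_i=f(z_i)$ and $P_j=|y_0\cdots y_{j-1}|$. We have $y_0\ne y_1$ and $P_2=O(|x-\alpha|^2)$. For $j\ge2$, Lemma 3.1 in the first stage and Lemma 3.2 in the second give a summary of weight $P_j$ with $Q(0)=z_j$. So $y_j=O(P_j)$ by (3.3). By induction the $y_j$ are distinct and $P_j=O(|x-\alpha|^{2^{j-1}})$. Since $z_n-\alpha=O(P_n)$, the order is at least $2^{n-1}$. It is no larger by (6.3) below. QED

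The iteration $\chi_4$ has eighth order and three registers. Its last step is
$$z_4=z_3-\frac{Q'(0)\,f(z_3)}{1-\mu f(z_3)},\qquad \mu=\frac1{y_0}+\frac1{y_1}+\frac1{y_2},$$
where $Q$ is the inverse quadratic interpolant. It holds $z_3$, $Q'(0)$ and $\mu$ during the last evaluation.

## 5. A FAMILY OF ITERATIONS WITH FIXED STORAGE

Each use of Lemma 3.2 frees two registers, which is enough to record the new point and value. When the depth is exhausted, the recorded pairs supply a new summary.

For $m\ge2$ and $N\ge1$, the iteration $\chi_{m,N}$ consists of $N$ blocks of $m$ evaluations. The first block is made as in $\psi_m$. At the end of each block, replace the contents of the registers by the summary of depth $m-1$ which Lemma 3.1 forms from the $m$ points of that block. Within a later block, evaluate $f$ at $Q(0)$ and record the point and value. Unless this evaluation ends the block, also update the summary by Lemma 3.2. After the last block return $Q(0)$.

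**Theorem 5.1.** *For $m\ge2$ and $N\ge1$,*

1. *$\chi_{m,N}$ uses $mN$ evaluations of $f$ and no derivatives,*
2. *$\chi_{m,N}$ uses $2m-1$ registers,*
3. *$p(\chi_{m,N})\ge2^{m-1}(2^m-1)^{N-1}$.*

**Proof.** The first block needs $m$ registers. After $i$ evaluations of a later block, $0\le i<m$, we hold $i$ pairs and a summary of depth $m-1-i$. These occupy $2i+2(m-1-i)+1=2m-1$ registers.

As in Theorem 4.1, the first summary has weight $O(|x-\alpha|^{2^{m-1}})$. Suppose a block begins with weight $P$ and produces the values $u_1,\dots,u_m$. By Lemma 3.2 and (3.3),
$$u_i=O(P|u_1\cdots u_{i-1}|)=O\big(P^{2^{i-1}}\big).$$
The first estimate shows that the $u_i$ are distinct. By Lemma 3.1 the next summary has weight $|u_1\cdots u_m|=O(P^{2^m-1})$. Induction and (3.3) complete the proof. QED

For $m=2$, the points $a,b$ of one block lead to the points $a',b'$ of the next by
$$s=\frac{b-a}{f(b)-f(a)},\quad \mu=\frac1{f(a)}+\frac1{f(b)},\quad a'=b-sf(b),\quad b'=a'-\frac{s\,f(a')}{1-\mu f(a')}.\tag{5.1}$$
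The registers hold $(a',s,\mu)$ while $f(a')$ is evaluated, and $(a',f(a'),b')$ while $f(b')$ is evaluated.

This smallest case has precedents. Džunić and Petković [12] obtain order three from two new evaluations by keeping old points and values. The factor $1-\mu f(a')$ occurs among the scaling factors for regula falsi in Ford [95].

The limiting orders per evaluation compare as follows.

| registers $2m-1$ | 3 | 5 | 7 | 9 |
|---|---|---|---|---|
| $\tau_m$ (Example 2.2) | 1.618 | 1.839 | 1.928 | 1.966 |
| $(2^m-1)^{1/m}$ | 1.732 | 1.913 | 1.968 | 1.987 |

## 6. VARIATIONS WHICH LEAVE THE REGISTERS UNCHANGED

Fix an iteration $\phi$ with $n$ evaluations and $r$ registers. We run it on a generic polynomial from an infinitesimally close starting point. We use three standard facts (Basu, Pollack and Roy [06, Chapter 2]).

- The Puiseux series over a real closed field form a real closed field.
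- A first-order statement with coefficients in a real closed field holds there if and only if it holds in a real closed extension.
- The values of a semialgebraic map defined over $\mathbb R$ are algebraic over the field generated by $\mathbb R$ and the arguments.

Let $c_0,\dots,c_n$ be algebraically independent over $\mathbb R$. Order $\mathbb R(c_0,\dots,c_n)$ so that $c_1-1$ and the other $c_i$ are infinitesimal, and let $K_0$ be its real closure. The polynomial $f(t)=\sum c_it^i$ has a unique zero $\alpha\in K_0$ in $(-1,1)$, and $f'(\alpha)\ne0$.

Let $K$ be the field of Puiseux series over $K_0$ in a positive infinitesimal $e$. Let $v$ denote the least exponent of a series, with $v(0)=\infty$. Put $\mathcal O=\{v\ge0\}$ and $\mathfrak m=\{v>0\}$. Run (2.1) over $K$ with $x=\alpha+e$, and define
$$s_i=v(z_i-\alpha),\qquad A_i=s_0+\dots+s_{i-1},\qquad \omega_i(t)=\prod_{l<i}(t-z_l).$$
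Thus $s_0=A_1=1$ and $v(\omega_i(\alpha))=A_i$.

Every real polynomial with coefficients in a small box about $(0,1,0,\dots,0)$ belongs to $D$ on $(-1,1)$. Let $p<p(\phi)$ be rational. For each such polynomial there are $C,C'>0$ such that properties 1 and 2, and $|z_n-\alpha|\le C(x-\alpha)^p$, hold whenever $0<x-\alpha<C'$. This is a first-order statement. It therefore holds for our $f$ with $C,C'\in K_0$, and then for $x=\alpha+e$ in $K$. Hence property 2 holds in our run, all $z_i$ lie in $\mathcal O$, and $p(\phi)\le s_n$.

The derivations $\partial_i=\partial/\partial c_i$ extend uniquely to $K_0$, and act on $K$ coefficientwise. Let $E=e\,d/de$. Let $\mathcal X$ be the set of combinations of $\partial_0,\dots,\partial_n,E$ with coefficients in $\mathcal O$. We call its members *variations*. They satisfy
$$v(Xy)\ge v(y),\qquad X\in\mathcal X,\ y\in K,\tag{6.1}$$
and the commutator of two variations is a variation. Write $Xf=\sum X(c_i)t^i$. The chain rule gives
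$$X\big(f^{(d)}(z)\big)=(Xf)^{(d)}(z)+f^{(d+1)}(z)\,Xz,\qquad X\alpha=-\frac{(Xf)(\alpha)}{f'(\alpha)}.\tag{6.2}$$

Let $\mathcal X_j$ be the set of variations which annihilate all $r$ coordinates of $\sigma_j$. It is an $\mathcal O$-module closed under commutators. A derivation of $K$ which vanishes on a subfield vanishes on all elements algebraic over it. So $X\in\mathcal X_j$ implies $Xz_j=0$.

**Lemma 6.1.** *Let $d_j=0$, $j\le i\le n$, and $X\in\mathcal X_j$. If $Xf$ is divisible by $\prod_{j\le l<i}(t-z_l)$, then $X\in\mathcal X_l$ for $j\le l\le i$, and $v((Xf)(\alpha))\ge s_i$.*

**Proof.** Suppose $X\in\mathcal X_l$ with $j\le l<i$. By property 2 and $d_j=0$, the point $z_l$ is a zero of $Xf$ of multiplicity greater than $d_l$. By (6.2), $X$ annihilates $f^{(d_l)}(z_l)$, and hence $X\in\mathcal X_{l+1}$. Finally $Xz_i=0$, so $X\alpha=-X(z_i-\alpha)$. Now apply (6.1) and (6.2). QED

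Let $h=\sum h_it^i\in\mathcal O[t]$ have degree at most $n$ and be divisible by $t-x$. Then
$$Y[h]=\sum h_i\partial_i+\frac{h(\alpha)}{e\,f'(\alpha)}\,E$$
is a variation, with $Y[h]f=h$ and $Y[h]x=0$. If $\omega_i$ divides $h$, Lemma 6.1 shows that $Y[h]\in\mathcal X_l$ for all $l\le i$.

In particular, for $1\le i\le n$ put $Y_i=Y[\omega_i]$. It annihilates $z_0,\dots,z_i$, and $v(Y_i\alpha)=A_i\ge s_i$. By induction all $s_i$ are finite. Define the *loss* $L_i=A_i-s_i$ and the *relative loss* $\varepsilon_i=L_i/A_i\in[0,1]$. Then $A_{i+1}=(2-\varepsilon_i)A_i$, and
$$p(\phi)\le s_n=(1-\varepsilon_n)\prod_{i=1}^{n-1}(2-\varepsilon_i)\le2^{n-1}\exp\Big(-\frac12\sum_{i=1}^n\varepsilon_i\Big).\tag{6.3}$$
This contains the known bound $2^{n-1}$. We shall show that a shortage of registers forces losses.

Fix $j,a\ge1$ with $j+a\le n$, and assume
$$s_i<s_j\le s_l\qquad\text{for } i<j\le l\le j+a.\tag{6.4}$$
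Then $z_j\ne z_{j-1}$, so $d_j=0$. For $i<j$ and $X\in\mathcal X$ put
$$w=t-z_j,\qquad \eta_i=z_j-z_i,\qquad \xi_i(X)=X\eta_i/\eta_i .$$
We have $v(\eta_i)=s_i$, $\xi_i(X)\in\mathcal O$, and $\omega_j=\prod_{i<j}(w+\eta_i)$.

**Lemma 6.2.** *Assume (6.4) and let $X\in\mathcal X_j$. Define*
$$G=\frac{Xf}{\omega_j}=\sum_{k\ge0}G_kw^k,\qquad H_k=\sum_{i<j}\xi_i(X)\Big(-\frac1{\eta_i}\Big)^k,\qquad \theta_k=\sum_{l=0}^k(L_j+L_{j+l}).$$
*Then for $0\le k\le a$,*

1. $v(G_k)\ge-\theta_k$,
2. $v(H_k)\ge-\theta_k$.

**Proof.** We first show that
$$G_0=\dots=G_{k-1}=0\quad\text{implies}\quad v(G_k)\ge-L_j-L_{j+k}.\tag{6.5}$$
In this case $Xf=w^kh(w)$ with $h\in\mathcal O[w]$, and $v(G_k)=v(h(0))-A_j\ge-A_j$. If $v(h(0))\ge s_j$, then (6.5) holds.

Assume $v(h(0))<s_j$ and substitute $w=e^{s_j}\tau$. By this assumption and (6.4),
$$G=G_k\,e^{ks_j}\,\tau^k\,M_1(\tau)/M_2(\tau),$$
where $M_1,M_2\in\mathcal O[\tau]$ are congruent to 1 modulo $\mathfrak m$. The points $z_j,\dots,z_{j+k-1},\alpha$ correspond to values of $\tau$ in $\mathcal O$. At such values the divided differences of $\tau^kM_1/M_2$ lie in $\mathcal O$ and are congruent modulo $\mathfrak m$ to those of $\tau^k$, since the only denominators are values of $M_2$, which are units.

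Two things follow. First,
$$v\big(G[z_j,\dots,z_{j+k-1},\alpha]\big)=v(G_k).$$
Second, let $g$ be the Hermite interpolant of $G$ at $z_j,\dots,z_{j+k-1}$, with $g=0$ if $k=0$. Since its degree is less than $k$, its coefficients in $w$ have valuation at least $v(G_k)+s_j\ge-L_j$.

Therefore $X'=e^{L_j}X-Y[e^{L_j}\omega_jg]$ belongs to $\mathcal X_j$. The polynomial $X'f=e^{L_j}\omega_j(G-g)$ is divisible by $\prod_{j\le l<j+k}(t-z_l)$. The interpolation error formula and Lemma 6.1 give
$$L_j+A_{j+k}+v(G_k)=v\big((X'f)(\alpha)\big)\ge s_{j+k},$$
which is (6.5).

Part 1 follows by induction on $k$, with $\theta_{-1}=0$. By the induction hypothesis,
$$e^{\theta_{k-1}}X-Y\Big[e^{\theta_{k-1}}\omega_j\sum_{l<k}G_lw^l\Big]$$
belongs to $\mathcal X_j$. Applying (6.5) to it gives $\theta_{k-1}+v(G_k)\ge-L_j-L_{j+k}$.

For part 2 we use the commutator $[X,Y_j]\in\mathcal X_j$. Both $X$ and $Y_j$ annihilate $z_j$. So their action on the coefficients of a polynomial is the same whether it is written in $t$ or in $w$, and we extend this action to power series in $w$. Since $Y_j\omega_j=0$,
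$$[X,Y_j]f=X\omega_j-Y_j(\omega_jG)=X\omega_j-\omega_j\,Y_jG .$$
Consequently
$$\sum_kH_kw^k=\sum_{i<j}\frac{X\eta_i}{w+\eta_i}=\frac{X\omega_j}{\omega_j}=\frac{[X,Y_j]f}{\omega_j}+Y_jG .$$
Part 1, applied to $[X,Y_j]$, bounds the coefficients of the first term on the right. Part 1 and (6.1) bound those of the second. QED

## 7. TWO OPTIMAL STORAGE THEOREMS

Both theorems follow from the next lemma. Its proof shows that when the losses are small, the registers determine $a+1$ Taylor coefficients of $f$ and the $b$ latest points to high accuracy. It then shows that these $a+b+1$ quantities vary independently.

**Lemma 7.1.** *Let $a\ge2$ and $a\ge b\ge1$. If some $2a+b$ consecutive terms of $\varepsilon_1,\dots,\varepsilon_n$ have sum at most $\varepsilon=2^{-a-3}$, then $r\ge a+b+1$.*

**Proof.** Write the set of indices of these terms as $I=\{j-a-b+1,\dots,j+a\}$. Put
$$q=j-b\ge a,\qquad \delta=2\varepsilon A_j .$$
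Thus $\varepsilon\le1/32$ and $2^{-a}A_j=4\delta$. We use repeatedly that $s_i\ge(1-\varepsilon)A_i$ for $i\in I$, and that $A_{i-l}\ge2^{-l}A_i$ for $0\le l<i$.

*Preliminary estimates.* Let $q\le\nu\le j+a$. Both $\nu-1$ and $\nu$ lie in $I$, so $s_\nu\ge(2-2\varepsilon)A_{\nu-1}$. On the other hand, $s_i\le A_{\nu-1}$ for $i<\nu$. Hence
$$s_\nu-s_i\ge(1-2\varepsilon)2^{-a-1}A_j\ge\delta,\qquad i<\nu.\tag{7.1}$$
In particular (6.4) holds. In Lemma 6.2 we have
$$\theta_k\le(k+1)\varepsilon A_j+2^k\varepsilon A_j\le2^k\delta.\tag{7.2}$$

Let $\omega_{i,l}$ be the coefficient of $w^l$ in $\omega_i$, where $q<i\le j$ and $l\le a$. It is a sum of products of all but $l$ of $\eta_0,\dots,\eta_{i-1}$. Such a product either equals $\eta_0\cdots\eta_{i-l-1}$ or contains a factor $\eta_\nu$ with $\nu\ge i-l$, and then $\nu\in I$. In both cases its valuation is at least $(1-\varepsilon)A_{i-l}$. Thus
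$$v(\omega_{i,l})\ge(1-\varepsilon)2^{-l}A_i.\tag{7.3}$$

*Taylor coefficients.* Let $X\in\mathcal X_j$ and write $Xf=\sum h_lw^l$. For $l\le a$ we have $h_l=\sum_{k\le l}G_k\omega_{j,l-k}$. By Lemma 6.2, (7.2) and (7.3), the $k$th term has valuation at least $2^k(4(1-\varepsilon)-1)\delta$. Hence
$$v(h_l)\ge\delta,\qquad 0\le l\le a.\tag{7.4}$$

*Recent points.* For $q\le\nu<j$ let
$$T(y)=\eta_\nu y\prod_{\nu<i<j}(1+\eta_iy)=\sum_{k=1}^{j-\nu}T_ky^k .$$
For $X\in\mathcal X_j$, the definition of $H_k$ gives
$$\sum_{i<j}\xi_i(X)\,T(-1/\eta_i)=\sum_{k=1}^{j-\nu}T_kH_k .$$
Each product occurring in $T_k$ contains an $\eta_i$ with $i\ge\nu+k-1$. So $v(T_k)\ge(1-\varepsilon)2^{k-1-a}A_j$. By Lemma 6.2 and (7.2), the $k$th term on the right has valuation at least $2^k(1-2\varepsilon)\delta\ge\delta$.

On the left, $T(-1/\eta_i)$ vanishes for $i>\nu$. By (7.1), it is a unit for $i=\nu$ and has valuation $s_\nu-s_i\ge\delta$ for $i<\nu$. Therefore
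$$v(\xi_\nu(X))\ge\delta,\qquad q\le\nu<j.\tag{7.5}$$

*Independence.* For $0\le l\le a$, let $Z_l$ be the combination of $\partial_0,\dots,\partial_n$ with $Z_lf=w^l$. Put $V_q=E$, and $V_i=Y_i$ for $q<i<j$. These are $a+b+1$ variations.

Suppose $r\le a+b$. Annihilating $\sigma_j$ imposes $r$ linear conditions over $K$. Hence there is a combination
$$X=\sum_{l=0}^a\kappa_lZ_l+\sum_{i=q}^{j-1}\lambda_iV_i\in\mathcal X_j$$
whose coefficients, after scaling, lie in $\mathcal O$ and not all in $\mathfrak m$. For this $X$,
$$\kappa_l=h_l-\sum_{q<i<j}\lambda_i\omega_{i,l}.\tag{7.6}$$

We need the sizes of the numbers $\xi_\nu(V_i)$. Since $v(\eta_q)=s_q\ne0$, the number $\xi_q(E)$ is a unit. For $q<i<j$ we have $v(Y_i\alpha)=A_i\le A_{j-1}<s_j$, so $v(Y_iz_j)=A_i$ by (6.1). Also $Y_iz_\nu=0$ for $\nu\le i$. Hence $v(\xi_\nu(Y_i))=A_i-s_\nu$ for $\nu\le i$. Since $A_i\ge A_\nu+s_\nu\ge2s_\nu$ for $q\le\nu<i$, we obtain, for $q\le \nu<j$,
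$$v(\xi_\nu(V_\nu))\le L_\nu,\qquad v(\xi_\nu(V_i))\ge A_i/2\quad(\nu<i<j).\tag{7.7}$$

For $q\le i<j$ put $S_i=L_q+\dots+L_i$, so that $S_i\le\varepsilon A_i\le\delta/2$. Let
$$\ell=\min_{q\le i<j}\big(v(\lambda_i)+S_i\big).$$
We claim that $\ell\ge\delta$. Suppose not, and let $\nu$ be the least index attaining the minimum. Put $\ell'=v(\lambda_\nu)+L_\nu\le\ell$, and consider
$$\xi_\nu(X)=\sum_l\kappa_l\,\xi_\nu(Z_l)+\sum_i\lambda_i\,\xi_\nu(V_i).$$
By (7.7) the term $i=\nu$ has valuation at most $\ell'$. Every other term has valuation greater than $\ell'$, for the following reasons.

- By (7.3), $v(\omega_{i,l})>\varepsilon A_i\ge S_i$. So (7.4) and (7.6) give $v(\kappa_l)>\ell$.
- For $i>\nu$, (7.7) and $A_i/2>S_i$ show that the term has valuation greater than $\ell$.
- For $i<\nu$, the choice of $\nu$ gives $v(\lambda_i)>v(\lambda_\nu)+S_\nu-S_i\ge\ell'$.

Thus $v(\xi_\nu(X))\le\ell'<\delta$, contrary to (7.5). This proves the claim.

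It follows that $v(\lambda_i)\ge\delta/2>0$ for all $i$. By (7.4) and (7.6), the $\kappa_l$ lie in $\mathfrak m$ as well. This contradicts the choice of $X$. QED

**Theorem 7.1.** *For the iterations defined in Section 2 and every $n\ge3$,*
$$r^*(n)=\lfloor 2n/3\rfloor+1 .$$

**Proof.** Theorem 4.1 gives the upper bound. Conversely, let $p(\phi)=2^{n-1}$. By (6.3) all losses vanish.

If $n\ge5$, take $b=\lfloor n/3\rfloor$ and $a=\lfloor2n/3\rfloor-b$. Then $a\ge2$, $a\ge b\ge1$ and $2a+b\le n$, so Lemma 7.1 gives the result.

For $n=3,4$ we must exclude $r\le2$. Here $s_0=s_1=1$, $s_2=2$ and $s_3=4$. So Lemma 6.2 applies with $j=2$, $a=1$ and $\theta_0=\theta_1=0$. If $r\le2$, there is a variation
$$X=\kappa_0Z_0+\kappa_1Z_1+\lambda E\in\mathcal X_2$$
with coefficients in $\mathcal O$, not all in $\mathfrak m$. From $\kappa_0+\kappa_1w=(w+\eta_0)(w+\eta_1)G$ and $G_0,G_1\in\mathcal O$ we get $\kappa_0,\kappa_1\in\mathfrak m$. Hence $\lambda$ is a unit.

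Next, $Y_1(\eta_0+\eta_1)=2Y_1z_2$ has valuation 1, so $v(\eta_0+\eta_1)=1$ by (6.1). Thus $\mu=1/\eta_0+1/\eta_1$ has valuation $-1$. So does $E\mu$, and therefore so does $X\mu$. But $X\mu=H_1\in\mathcal O$, a contradiction. QED

**Theorem 7.2.** *For the iterations defined in Section 2, every $m\ge2$, and $r=2m-1$ or $2m$,*
$$2^m-1\le\rho(r)^m\le2^m-\tfrac1{50}.$$

**Proof.** The lower bound follows from Theorem 5.1 as $N\to\infty$.

Let $\phi$ have $n$ evaluations and at most $2m$ registers. By Lemma 7.1 with $a=b=m$, any $3m$ consecutive relative losses have sum greater than $2^{-m-3}$. Hence
$$\sum_{i=1}^n\varepsilon_i\ge2^{-m-3}\Big(\frac n{3m}-1\Big).$$
Since $\exp(2^{-m-4})<2$, (6.3) gives $p(\phi)\le2^n\exp(-2^{-m}n/(48m))$. Using $\exp(-y)\le1-y+y^2/2$ with $y=2^{-m}/48\le1/192$, we find
$$p(\phi)^{m/n}\le2^m-\frac1{48}\Big(1-\frac1{384}\Big)<2^m-\frac1{50}.\qquad\text{QED}$$

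Taking $m$th roots, we have

**Corollary 7.1.** *For $r\ge3$, the difference $2-\rho(r)$ lies between two positive absolute multiples of $2^{-r/2}/r$. Hence the least $r$ with $\rho(r)\ge2-\delta$ is*
$$2\log_2(1/\delta)-2\log_2\log_2(1/\delta)+O(1),\qquad \delta\to0 .$$

## 8. A CONJECTURE

Theorem 7.2 places $2^m-\rho(r)^m$ between $1/50$ and 1. We have not determined its exact value.

**Conjecture 8.1.** *For $r=2m-1$ and for $r=2m$, $\rho(r)^m=2^m-1+o(1)$ as $m\to\infty$.*

The bounds of Section 7 use property 2 of Section 2. They do not cover iterations, such as that of Jarratt [69], which evaluate $f'$ at a point where $f$ is not evaluated.

## 9. NUMERICAL EXAMPLE

Let $f(x)=x+x^2$, so that $\alpha=0$. A secant step from $a,b$ gives $ab/(1+a+b)$, and (5.1) reduces to
$$a'=\frac{ab}{1+a+b},\qquad b'=\frac{a'^2}{1+2a'} .$$
Thus for this $f$ the second step is exactly a Newton-Raphson step, although no derivative is evaluated.

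The table is obtained from these formulas. Both iterations start from $10^{-1}$ and $10^{-2}$, and both use three registers. The entries are the errors after the stated number of evaluations.

| evaluations | secant iteration | iteration (5.1) |
|---|---|---|
| 2 | $9.0\times10^{-4}$ | $9.0\times10^{-4}$ |
| 3 | $8.9\times10^{-6}$ | $8.1\times10^{-7}$ |
| 4 | $8.0\times10^{-9}$ | $7.3\times10^{-10}$ |
| 5 | $7.1\times10^{-14}$ | $5.3\times10^{-19}$ |
| 6 | $5.7\times10^{-22}$ | $3.9\times10^{-28}$ |
| 7 | $4.1\times10^{-35}$ | $1.5\times10^{-55}$ |

## APPENDIX

The following program performs the step of Lemma 3.2 in place. The arrays `Q[0:k]` and `W[1:k]` hold the coefficients, and `W[0]` stands for the constant 1.

```
u := f(Q[0])
if u = 0 then return Q[0]
gamma := (Q[0] - Q(u)) / W(u)
for l = k-1 step -1 until 0 do
  begin
    Q[l] := Q[l] + gamma × W[l]
    if l > 0 then W[l] := W[l] - W[l-1] / u
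  end
k := k - 1
```
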